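# What the size of the Pareto front is worth in multi-objective bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The improved Pareto UCB algorithm of Drugan, Nowé and Manderick takes the number of Pareto optimal arms as an input, but uses it only inside logarithms. We determine what this input is worth under their Kullback-Leibler regret, multiplied by the budget $N$. We assume fixed numbers of arms and objectives, both at least two, means without ties, and isotropic Gaussian noise. The upper bounds also hold for bounded rewards. When the size is known, we find the optimal coefficient of $\ln N$ for consistent policies on every environment. It depends on how far a suboptimal arm is from *dominating* an optimal arm, which can exceed its distance to the front by any factor. For uniformly random means, every policy without advice has average regret $\Omega(\sqrt N)$. The parity of the size reduces this to $O(\ln^2N)$, and for a known size we compute the optimal coefficient of $\ln^2N$. Finally, on an explicit family of environments, the size modulo $q$ divides the worst-case coefficient of $\ln N$ by $q$. With many arms, no advice taking $q$ values does essentially better on this family.**

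## I. Introduction

A multi-objective multi-armed bandit returns a reward vector at each pull, and its best arms form a Pareto front $I^*$ [2]. Drugan, Nowé and Manderick [1] designed an elimination algorithm for this problem, improved Pareto UCB (iPUCB). They also proposed to score a policy by the Kullback-Leibler (KL) divergence between an ideal allocation, which is even on the front, and the actual one. This metric matters because regret based on the distance to the front can be made small by settling on a single optimal arm [3], [4].

One input of iPUCB is unusual: the size $|I^*|$ of the front. It appears only inside logarithms, and the experiments in [1] replace it by 1. We ask how far an algorithm with the same input can improve on iPUCB. The improvement is unbounded, because once the size is known, an arm cannot join the front unless another arm leaves it.

Xu [5] analyses a nearly identical KL metric without this input. That work proves an $O(\ln N/N)$ bound, with a constant that depends on the smallest dominance margin, and shows that this order can be necessary. Elahi et al. [6] prove Bayesian $O(\sqrt N)$ bounds on the number of dominated pulls under a separation assumption. Crépon et al. [8] study the cost of adding an arm to the front, or removing one, in pure exploration.

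The closest use of a target size is by Kone et al. [7], whose fixed-confidence algorithm stops after certifying $k$ optimal arms. With $k=|I^*|$, their bound raises every gap to at least the smallest margin of an optimal arm. For each suboptimal arm, the gap found here is at least as large as theirs, and it is exact for regret. We know of no earlier result on the parity of the size or on its average-case effect.

Section II defines the setting and two gaps: the distance $\gamma_i$ that arm $i$ must move to enter the front, and the distance $\Gamma_i$ it must move to replace a member. Section III gives an algorithm that uses the size, or the size modulo $q$, and bounds its regret.

Section IV contains the lower bounds, for Gaussian noise of variance $\sigma^2$ and means without ties. With a known size, the optimal number of pulls of a suboptimal arm by a consistent policy is $(2\sigma^2/\Gamma_i^2+o(1))\ln N$. If the size might be larger by one, the lower bound has $\gamma_i$ in place of $\Gamma_i$. On uniformly random environments, one bit of the size reduces the scaled KL regret from $\Omega(\sqrt N)$ to $O(\ln^2N)$. We then compare the size with arbitrary advice on an explicit family. Section V states the limits of these results.

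## II. The multi-objective setting with advice

There are $K\ge2$ arms, $D\ge2$ objectives and a known budget of $N$ pulls. An *environment* has mean vectors $\mu_1,\dots,\mu_K\in(0,1)^D$, and **no two arms have the same mean in any objective**. An arm is therefore dominated exactly when some other arm is better in every objective. The undominated arms form the front $I^*=I^*(\mu)$, of size $m$.

Rewards are independent across pulls. For upper bounds we assume that a reward $X$ of arm $j$ satisfies
$$\mathbb E\exp\langle u,X-\mu_j\rangle\le\exp(\sigma^2\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^D,$$
where $\sigma$ is known and the norm is Euclidean. By Hoeffding's lemma, this covers independent Bernoulli objectives with $\sigma=1/2$, and every distribution on $[0,1]^D$ with $\sigma=\sqrt D/2$. *Gaussian rewards* have law $\mathcal N(\mu_j,\sigma^2\mathrm{Id})$.

Before its first pull, a policy may receive *advice*, meaning a function of the environment such as $m$. We write $x^+$ for the coordinatewise positive part, $\ln^+=\max(\ln,0)$, and $\|\nu-\mu\|_{\max}=\max_j\|\nu_j-\mu_j\|$. The positive constants $c$ and $C$ depend only on $K,D,\sigma$ and may change between occurrences.

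### A. Margins and gaps

Following [7], the *margin* of arm $j$ is
$$\omega_j(\mu)=\min_{k\ne j}\max_d\,(\mu_j^d-\mu_k^d).$$
It is positive for optimal arms and negative for the others. For a suboptimal arm, $\varepsilon_i=-\omega_i$ is the edge of the virtual hypercube in [1], and $\Delta_i=\sqrt D\,\varepsilon_i$ is its Pareto projection distance.

Let $a_1\le a_2$ be the two smallest numbers among $|\omega_1|,\dots,|\omega_K|$. The margins, $a_1$ and $a_2$ are all 2-Lipschitz for $\|\cdot\|_{\max}$.

Call a point $x$ *uncovered* if no optimal mean exceeds it in every objective. For $i\notin I^*$, define the *entry gap* and the *replacement gap* by
$$\gamma_i=\min_{x\text{ uncovered}}\|x-\mu_i\|,\qquad \Gamma_i=\min_{h\in I^*}\|(\mu_h-\mu_i)^+\|.$$
We use these definitions for any array of vectors with nonzero margins, including empirical means.

If $h$ attains $\Gamma_i$, the coordinatewise maximum of $\mu_i$ and $\mu_h$ is uncovered, and $\Gamma_i\ge\omega_h$. Also, some optimal arm exceeds $\mu_i$ by at least $\varepsilon_i$ in every objective, and $\mu_i+\varepsilon_i\mathbf 1$ is uncovered. Hence
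$$\varepsilon_i\le\gamma_i\le\min(\Delta_i,\Gamma_i),\qquad \Gamma_i\ge\max(\varepsilon_i,\omega_h)\ge a_2.\tag{1}$$

*Example 1:* Let $K=2\kappa$ with $\kappa\ge2$, let $s=1/(4\kappa+2)$, and let $0<\delta\le\varepsilon\le s$. For $U\subseteq\{1,\dots,\kappa\}$, the environment $\mu^U$ has $\kappa$ *anchors* and $\kappa$ *shadows*. Anchor $j$ has mean $(4js,\,1-4js)$. Shadow $j$ has mean
$$(4js+\delta,\ 1-4js-s)\ \text{ if }j\in U,\qquad(4js-\varepsilon,\ 1-4js-s)\ \text{ if }j\notin U.$$
Any further objectives repeat the second mean. The front consists of the anchors and the shadows in $U$. Every other shadow has $\gamma_i=\varepsilon_i=\varepsilon$, while $\Gamma_i\ge s$ however small $\varepsilon$ is. □

### B. The Kullback-Leibler regret

Let $T_j$ be the number of pulls of arm $j$, and let $S=\sum_{i\notin I^*}T_i$. The ideal allocation of [1] gives one pull to each suboptimal arm and $t^*=(N-K+m)/m\ge N/K$ pulls to each optimal arm. The divergence from the ideal frequencies to the empirical ones, multiplied by $N$, is
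$$Z=\sum_{h\in I^*}t^*\ln\frac{t^*}{T_h}-\sum_{i\notin I^*}\ln T_i=\sum_{h\in I^*}t^*\psi\Big(\frac{T_h}{t^*}\Big)+\sum_{i\notin I^*}\psi(T_i),\tag{2}$$
where $\psi(x)=x-1-\ln x\ge0$. We use the usual sign of the divergence, which is opposite to the sign in [1].

Our metric is the *scaled KL regret* $L_N(\mu)=\mathbb E_\mu Z$. For $0<\eta<1$ we have $\psi(x)\ge(1-\eta)x-\ln(1/\eta)$, so
$$L_N\ge(1-\eta)\,\mathbb ES-K\ln(1/\eta).\tag{3}$$
A policy is *consistent* on a class of environments if $L_N(\mu)=o(N^a)$ for every $a>0$ and every $\mu$ in the class.

## III. Pareto Count-and-Verify

The algorithm receives $m\bmod q$, where $q\in\{2,\dots,K\}\cup\{\infty\}$. The value $q=\infty$ means that it receives $m$ itself. Define
$$G_i=\min(\Gamma_i,\sqrt q\,\gamma_i),$$
so that $G_i=\Gamma_i$ when $q=\infty$.

The halving rounds and the confidence level come from improved UCB [12], as in iPUCB. Guessing an answer and checking it on new samples is also an established idea [13], [14]. Here the advice serves two purposes. It decides the status of the most doubtful arm, and it restricts the ways in which a guess can be wrong.

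**Algorithm 1** Pareto Count-and-Verify (PCV)

Set $\ell=(\ln N)^{1/4}$. In round $t=0,1,\dots$, set
$$\theta=2^{-t},\qquad w=\theta/\ell,\qquad n=\lceil\ell/w^2\rceil,\qquad\beta=\ln^+(N\theta^2).$$

1. Pull every arm $n$ times, and let $\nu$ be the sample means of this batch. If $a_2(\nu)<\theta$, start the next round.
2. Let $j_0$ minimise $|\omega_j(\nu)|$, and let $B=\{j\ne j_0:\omega_j(\nu)>0\}$. Let $A$ be whichever of $B$ and $B\cup\{j_0\}$ is nonempty and has size congruent to $m$. If neither qualifies, start the next round.
3. The round is *fine* if $a_1(\nu)\ge8w$, $A=I^*(\nu)$, and $G_i(\nu)\ge\theta/2$ for all $i\notin A$. In that case set $\rho_h=w$ for $h\in A$, and $\rho_i=G_i(\nu)-5\sqrt{KD}\,w$ for $i\notin A$. Otherwise set $\rho_j=\theta/4$ for all $j$.
4. Pull every arm $j$ another $n+\lceil2\sigma^2\beta/\rho_j^2\rceil$ times, and let $\nu'$ be the sample means of this batch.
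5. If $\|\nu'-\nu\|_{\max}\le2w$, *accept* $A$ and pull its arms in turn for the rest of the budget.

Each batch is executed in sweeps, and a sweep pulls once every arm whose quota is not yet used. The algorithm stops when the budget runs out.

We take $N$ large enough that $\ell\ge20\sqrt{KD}$. Then $\rho_i\ge\theta/4\ge w$ for $i\notin A$. In particular, the arms of $A$ share the largest quota in step 4.

**Theoretical analysis.** We first show that a wrong guess is rarely accepted.

*Lemma 1:* Condition on the history before step 4. If $A\ne I^*(\mu)$, then $A$ is accepted with probability at most $e^{-\beta}$.

*Proof:* Put $u_j=(\|\mu_j-\nu_j\|-2w)^+$. If $u_j>0$, acceptance requires $\nu'_j-\mu_j$ to have a component of at least $u_j$ in the direction of $\nu_j-\mu_j$. By the Chernoff bound and independence, the acceptance probability is at most $\exp(-\beta\sum_ju_j^2/\rho_j^2)$. We show that the sum is at least 1.

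Suppose the round is not fine. The sets $A$ and $I^*(\mu)$ have congruent sizes, so they cannot differ in $j_0$ alone. Some other margin, of absolute value at least $\theta$ under $\nu$, therefore changes sign. Thus $\|\mu-\nu\|_{\max}\ge\theta/2$, and some $u_j$ is at least $\theta/4=\rho_j$.

Suppose the round is fine. We may assume $\|\mu_h-\nu_h\|<3w$ for all $h\in A$, since otherwise $u_h\ge\rho_h$. As $a_1(\nu)\ge8w$, no arm of $A$ then dominates another arm of $A$ under $\mu$.

If some $h\in A$ is suboptimal, it is dominated by an arm $i\notin A$. This gives
$$\Gamma_i(\nu)\le\|(\nu_h-\nu_i)^+\|\le3w+\|\mu_i-\nu_i\|,$$
and so $u_i\ge\rho_i$.

Otherwise $A\subsetneq I^*(\mu)$. Then $q$ is finite, and at least $q$ arms $i\notin A$ are optimal. For each of them, $\mu_i+3w\mathbf 1$ is uncovered under $\nu$. Hence $u_i\ge\gamma_i(\nu)-5\sqrt D\,w\ge\rho_i/\sqrt q$, and these arms together contribute at least 1. ■

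The bound in part (i) below involves the *second* smallest margin and does not involve the smallest.

*Theorem 1:* There is $N_0=N_0(K,D,\sigma)$ such that PCV has the following properties for all $N\ge N_0$ and all environments with $\sigma$-sub-Gaussian rewards.

(i) $L_N\le C\min\{N,\ \ln N/a_2^2\}$.

(ii) Suppose that $a_1\ge15a_2/\ell$, and that $G_i\ge a_2$ for all $i\notin I^*$. Put $\Lambda=\ln^+(Na_2^2)$. Then, for $i\notin I^*$,
$$\mathbb ET_i\le\frac{2\sigma^2\Lambda}{G_i^2}+\frac{C\ln^{3/4}N}{a_2^2},\qquad L_N\le\sum_{i\notin I^*}\frac{2\sigma^2\Lambda}{G_i^2}+\frac{C\ln^{3/4}N}{a_2^2}.$$

For $q=\infty$, the condition on $G_i$ always holds, by (1).

*Proof:* Let the algorithm run without stopping at the budget, so that the real run consists of its first $N$ pulls. Every arm is pulled at least once, so $Z\le N\ln N$.

Call a batch *accurate* if its sample means are within $w$ of $\mu$ in $\|\cdot\|_{\max}$. Given the past, a batch is inaccurate with probability at most
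$$p=2KD\exp\big(-\ell/(2D\sigma^2)\big),$$
which tends to zero faster than any power of $1/\ln N$.

If the first batch of a round is accurate and step 2 is reached, every margin except possibly that of $j_0$ has the correct sign. Hence $A=I^*$. If the second batch is also accurate, $A$ is accepted.

Suppose all batches begun within the budget are accurate. The optimal arms then share the largest quota in every batch. Their final counts differ by at most one and are at least $N/K-1$. Consequently $|t^*-T_h|\le S+1$, and
$$Z\le\sum_{h\in I^*}\Big[(t^*-T_h)+\frac{(t^*-T_h)^2}{T_h}\Big]\le S+\frac{C(S+1)^2}{N}.\tag{4}$$
At most $C\ln N$ batches are begun within the budget. Therefore $L_N\le CN+CpN\ln^2N\le CN$. This proves all claims when $Na_2^2<1$, so assume $Na_2^2\ge1$.

Let $t_0$ be the first round with $\theta\le a_2/2$. Then $4^{t_0}\le16/a_2^2$ and $t_0+1\le C\ln N$. Any round $t\ge t_0$ with accurate batches ends in acceptance. Round $t>t_0$ is thus reached with probability at most $(2p)^{t-t_0}$. Let $\mathcal E$ be the event that all batches taken in rounds $0,\dots,t_0$ are accurate.

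*Case (a): $\mathcal E$ holds.* Step 4 is executed exactly once, by round $t_0$. In that round $\theta\le a_2+2w$, so
$$a_2/4\le\theta\le3a_2/2,\qquad\beta\le\Lambda+1.$$
All executions of step 1 together use at most $C\ell^3/a_2^2$ pulls. Since $\rho_i\ge\theta/4$ for suboptimal arms,
$$S\le C(\Lambda+\ell^3)/a_2^2.\tag{5}$$

The last term in (4) is at most $C\ell^3/a_2^2$. When $\Lambda\le\ell^3$, this follows from (5) and $S\le N$. When $\Lambda>\ell^3$, it follows from (5) and $\Lambda^2\le Na_2^2$. Thus $Z\le S+C\ell^3/a_2^2$.

Under the hypotheses of (ii), we have $a_1\ge10w$ in that round. Hence $a_1(\nu)\ge8w$ and $I^*(\nu)=I^*$. Moreover,
$$\Gamma_i(\nu)\ge\Gamma_i-2w,\qquad\gamma_i(\nu)\ge\gamma_i-(1+\sqrt D)w.$$
The second inequality holds because adding $w\mathbf 1$ to a point uncovered under $\nu$ gives a point uncovered under $\mu$. As $w\le3a_2/(2\ell)$ and $G_i\ge a_2$, the round is fine for $N\ge N_0$, and $\rho_i\ge(1-C/\ell)G_i$. Using $\Lambda\le\ell^4$, we obtain
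$$T_i\le2\sigma^2\Lambda/G_i^2+C\ell^3/a_2^2.$$
So the claimed bounds hold for $T_i$ and $Z$ on $\mathcal E$.

*Case (b): $\mathcal E$ fails.* Let $V\ge K$ be the number of pulls before acceptance, and let $W$ be the event that a wrong set is accepted. Outside $W$, if $V\le N/4$, every optimal arm has $T_h\ge(N-V)/m-1$. This gives $Z\le N\ln\frac{N}{N-V-K}\le4V$. In all cases, therefore,
$$\max(Z,S)\le4V\ln N+\mathbf 1_W\,N\ln N.$$
Round $t$ uses at most $C\ell^64^t$ pulls, so
$$\mathbb E[V\mathbf 1_{\mathcal E^c}]\le C\ell^6\Big(2p(t_0+1)4^{t_0}+\sum_{t>t_0}(2p)^{t-t_0}4^t\Big)\le\frac{Cp\,\ell^{10}}{a_2^2}.$$
A wrong guess requires an inaccurate first batch. Lemma 1 and $e^{-\beta}\le4^t/N$ give
$$\mathbb P(W)\le\sum_t\mathbb P(\text{round }t\text{ is reached})\,\frac{p\,4^t}{N}\le\frac{Cp}{Na_2^2}.$$
This case contributes at most $Cp\,\ell^{14}/a_2^2\le C/a_2^2$ to $\mathbb EZ$ and to $\mathbb ES$. ■

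**Discussion.** On a fixed environment, the condition on $a_1$ holds for all large $N$. With a known size, the Pareto projection cumulative regret $\sum_i\Delta_i\mathbb ET_i$ of PCV is thus at most
$$\Big(\sum_{i\notin I^*}\frac{2\sigma^2\Delta_i}{\Gamma_i^2}+o(1)\Big)\ln N.\tag{6}$$
The distance $\Delta_i$, which is in the denominator of the bound in [1], is now in the numerator.

The difference lies in the algorithms themselves. In round $t$, iPUCB deletes arm $i$ only if its empirical edge exceeds $(1-o(1))2^{-t}$. With probability tending to one, the arm therefore survives all rounds with $2^{-t}>\varepsilon_i$, and is pulled at least $(2-o(1))\ln N/\varepsilon_i^2$ times. In Example 1 with $U=\emptyset$, as $\varepsilon\to0$, the coefficient of $\ln N$ tends to infinity for iPUCB and to zero in (6).

## IV. Lower bounds and exact rates

All lower bounds use the following change of measure.

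*Lemma 2:* Let $N\ge12K$. Suppose that $\mu$ and $\lambda$ produce the same advice, and that some arm $i$ lies in $I^*(\lambda)\setminus I^*(\mu)$. Let $\mathrm{kl}_j$ be the divergence from the reward law of arm $j$ under $\mu$ to its law under $\lambda$. Then
$$L_N(\mu)+L_N(\lambda)\ge\frac N{12K}\exp\Big(-\sum_j\mathrm{kl}_j\,\mathbb E_\mu T_j\Big).$$

*Proof:* Let $Q=\{T_i>N/(2K)\}$. Under $\mu$, on $Q$, equation (2) gives $Z\ge\psi(T_i)\ge T_i/2$, because $T_i\ge6$. Under $\lambda$, outside $Q$, it gives $Z\ge t^*\psi(1/2)$. Both quantities are at least $N/(6K)$. The Bretagnolle-Huber inequality and the divergence decomposition [15, Theorem 14.2 and Lemma 15.1] state that
$$\mathbb P_\mu(Q)+\mathbb P_\lambda(Q^c)\ge\tfrac12\exp\Big(-\sum_j\mathrm{kl}_j\,\mathbb E_\mu T_j\Big).$$
The claim follows. ■

For Gaussian rewards and a policy consistent on such a pair, the lemma yields
$$\liminf_{N\to\infty}\frac1{\ln N}\sum_j\frac{\|\mu_j-\lambda_j\|^2}{2\sigma^2}\,\mathbb E_\mu T_j\ge1.\tag{7}$$

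### A. Fixed environments

Constraints of the form (7) go back to Lai and Robbins [9] and Graves and Lai [10]. In general they define an optimisation problem. For a known front size, that problem has an explicit solution. Let $\mathcal M_m$ be the class of environments whose front has size $m$.

*Theorem 2:* Let rewards be Gaussian, $\mu\in\mathcal M_m$ and $i\notin I^*(\mu)$.

(i) Every policy that receives only $m$ and is consistent on $\mathcal M_m$ satisfies $\liminf\mathbb ET_i/\ln N\ge2\sigma^2/\Gamma_i^2$.

(ii) Every policy that receives the same advice throughout $\mathcal M_m\cup\mathcal M_{m+1}$ and is consistent there satisfies $\liminf\mathbb ET_i/\ln N\ge2\sigma^2/\gamma_i^2$.

In each case, $\liminf L_N/\ln N$ is at least the sum of these bounds over $i\notin I^*$. PCV with $q=\infty$ is consistent and attains the bounds in (i), including their sum.

*Proof:* (i) Let $h$ attain $\Gamma_i$, and let $x=\mu_i+(\mu_h-\mu_i)^+$. Suppose another optimal arm $h'$ had $\mu_{h'}\le x$ in every objective. Then $(\mu_{h'}-\mu_i)^+\le(\mu_h-\mu_i)^+$, and minimality would force equality. These vectors are nonzero, so $h$ and $h'$ would tie in an objective, which is excluded.

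Obtain $\lambda$ by replacing $\mu_i$ with $x+\xi\mathbf 1$. For small $\xi>0$ this is an environment in which $i$ dominates $h$ and no other arm of $I^*$. No arm dominates $i$, since it would also dominate $h$. The other suboptimal arms remain dominated. The new front is $(I^*\setminus\{h\})\cup\{i\}$, which has size $m$. Apply (7) and let $\xi\to0$.

(ii) If $\gamma_i=\Gamma_i$, use the alternative from (i). Otherwise let $x$ attain $\gamma_i$. Each $x^d$ lies in $[\mu_i^d,\max_j\mu_j^d]$, because projecting onto these intervals keeps a point uncovered. For small $\xi>0$, replacing $\mu_i$ with $x+\xi\mathbf 1$ therefore gives an environment in which $i$ is optimal. The arm has moved by less than $\Gamma_i$, so it dominates no arm of $I^*$. The new front has size $m+1$, and (7) applies again.

The bounds on $L_N$ follow from (3). Consistency and attainment follow from Theorem 1. ■

Thus (6) is optimal among consistent policies that know the size. Part (ii) shows that any gain over the entry gap requires ruling out the size $m+1$.

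### B. Random environments

Let $\mu$ be uniform on $(0,1)^{K\times D}$, and put $\bar L_N=\int L_N(\mu)\,d\mu$. Define
$$c_{K,D}=\frac{DK(K-1)(K-2)}{2^D}\int_{[0,1]^D}(y_2\cdots y_D)^2(1-y_1\cdots y_D)^{K-3}\,dy+\mathbf 1_{\{D=2\}}\frac{\pi KH_{K-1}}4 .$$
Here $H_n$ is the $n$-th harmonic number, and the first term is zero when $K=2$. The constant is positive if $K\ge3$ or $D=2$. For two objectives, integration gives
$$c_{K,2}=\tfrac14\big[(K+1)(K-2)+\pi KH_{K-1}\big].$$

*Theorem 3:* Fix $K,D\ge2$ and let $N\to\infty$.

(i) With Gaussian rewards or independent Bernoulli objectives, every policy without advice has $\bar L_N\ge c\sqrt N$.

(ii) With sub-Gaussian rewards, PCV given only the parity of $m$ has $\bar L_N\le C\ln^2N$.

(iii) With Gaussian rewards, the infimum of $\bar L_N$ over all policies given $m$ is $(\sigma^2c_{K,D}+o(1))\ln^2N$. PCV with $q=\infty$ attains this rate.

The size determines its parity, so the order in (ii) is optimal whenever $c_{K,D}>0$. The passage from a local logarithmic bound to a $\ln^2N$ average is analogous to Lai's analysis of scalar Bayes regret [11]. The reason for the separation is geometric: one near tie can change the front, but two are needed to change it without changing its parity.

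An *$r$-tie* is a linear form $\mu_j^d-\mu_k^d$, with $j\ne k$, whose absolute value is at most $r$. Ties are *independent* if their forms are linearly independent. The probability that independent forms lie in intervals of lengths $r_1,\dots,r_k$ is $O(r_1\cdots r_k)$.

For a suboptimal arm $i$, let $h$ be the first arm attaining $\Gamma_i$, and let $J=\{d:\mu_h^d>\mu_i^d\}$. Call $i$ *regular* if there are no three independent $2\Gamma_i$-ties and all entries of $\mu$ are below $1-2\Gamma_i$. For $0<\eta<1$, obtain $\Phi_i\mu$ by replacing $\mu_i$ with $\mu_i+(1+\eta)(\mu_h-\mu_i)^+$.

*Lemma 3:*

(i) $\mathbb P(a_1\le r',\,a_2\le r)\le Crr'$ for $r'\le r$.

(ii) $F(r):=\sum_i\mathbb P(i\notin I^*,\,\Gamma_i\le r)=c_{K,D}r^2+O(r^3)$. The same expansion holds if only regular arms are counted.

(iii) If $i$ is regular, then $\Phi_i\mu$ is an environment with front $(I^*\setminus\{h\})\cup\{i\}$.

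*Proof:* (i) Suppose $|\omega_j|\le r'$ and $|\omega_k|\le r$, with $j\ne k$. The two margins give an $r'$-tie and an $r$-tie. If these are dependent, the margin of $j$ is attained against $k$ and conversely. Then $j$ and $k$ are within $r$ in every objective. Since $D\ge2$, another objective supplies an independent $r$-tie. A union bound finishes this part.

(ii) Suppose $\Gamma_i\le r$ and there are no three independent $r$-ties. Every objective in $J$ gives an $r$-tie between $i$ and $h$.

*Case (a): $h$ dominates $i$.* Then $|J|=D$, so $D=2$. We have the configuration
$$\mu_h-\mu_i\in(0,\infty)^2,\qquad\|\mu_h-\mu_i\|\le r,\qquad\text{no third arm dominates }h.\tag{8}$$

*Case (b): $h$ does not dominate $i$.* Then another optimal arm $g$ dominates $i$. As $g$ does not dominate $h$, some objective $d$ has $\mu_i^d<\mu_g^d<\mu_h^d$. This already gives two independent ties, so $J=\{d\}$. We have the configuration
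$$\mu_i^d<\mu_g^d<\mu_h^d\le\mu_i^d+r,\qquad\mu_h^e<\mu_i^e<\mu_g^e\ \ (e\ne d),\qquad\text{no fourth arm dominates }h.\tag{9}$$

Conversely, either configuration implies $i\notin I^*$, $h\in I^*$ and $\Gamma_i\le r$. For fixed $i$, two different configurations can hold together only if there are three independent $r$-ties. Up to $O(r^3)$, therefore, $F(r)$ is the sum of the probabilities of all configurations.

Condition on $\mu_h=\mathbf 1-y$. Each remaining arm dominates $h$ with probability $y_1\cdots y_D$, and the boundary of the cube affects the result by $O(r^3)$. Up to this error, configuration (8) has probability
$$\frac{\pi r^2}4\int(1-y_1y_2)^{K-2}dy=\frac{\pi r^2}4\cdot\frac{H_{K-1}}{K-1},$$
and there are $K(K-1)$ choices of $(i,h)$. In (9), objective $d$ contributes area $r^2/2$, each other objective contributes $y_e^2/2$, and the remaining arms contribute $(1-y_1\cdots y_D)^{K-3}$. There are $DK(K-1)(K-2)$ choices of $(d,i,g,h)$. Summing gives $c_{K,D}r^2$.

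An irregular arm with $\Gamma_i\le r$ requires either three independent $2r$-ties, or two independent $r$-ties and an entry within $2r$ of 1. Both events have probability $O(r^3)$.

(iii) Apply the classification with $r=\Gamma_i$. Arm $i$ moves by less than $2\Gamma_i$, and only in the objectives of $J$. By regularity it stays in the cube, and it meets or passes no arm except $h$ and, in (9), $g$. It now dominates $h$, so it is undominated. It stays below $g$ in the objectives $e\ne d$. All other comparisons are unchanged, which gives the stated front. ■

*Proof of Theorem 3:* (i) Restrict all means of arm 1 to $(0.6,0.7)$. Let $\mu_2^1=\mu_1^1+u$ with $|u|<N^{-1/2}\le0.05$, and restrict the other means of arm 2 to $(0.5,0.6)$. Let all remaining means be below $0.5$. This region has volume $cN^{-1/2}$, and in it arm 2 is optimal exactly when $u>0$.

The reflection $u\mapsto-u$ preserves volume and changes only arm 2, with $\mathrm{kl}_2\le Cu^2\le C/N$ in either reward model. By Lemma 2, the regrets of each reflected pair sum to at least $cN$. Integration gives the claim.

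(ii) For $M\ge1$, Lemma 3(i) gives
$$\int\min\{N,M/a_2^2\}\,d\mu\le\int_0^N\min\{1,CM/y\}\,dy\le CM\ln N.\tag{10}$$
Take $M=\ln N$ and use Theorem 1(i).

(iii) Integration by parts and Lemma 3(ii) give, as $M\to\infty$,
$$\int\frac{\ln^+(Mr^2)}{r^2}\,dF(r)=\int_{M^{-1/2}}^{\sqrt D}F(r)\,\frac{2\ln(Mr^2)-2}{r^3}\,dr+O(\ln M)=\frac{c_{K,D}}2\ln^2M+O(\ln M).\tag{11}$$
This also holds when $F$ counts only regular arms.

For the upper bound, first consider environments with $a_1\ge15a_2/\ell$. Theorem 1 and $a_2\le\Gamma_i$ give
$$L_N\le\sum_{i\notin I^*}\frac{2\sigma^2\ln^+(N\Gamma_i^2)}{\Gamma_i^2}+C\min\{N,\ell^3/a_2^2\}.$$
By (10) and (11), this integrates to at most $\sigma^2c_{K,D}\ln^2N+O(\ln^{7/4}N)$.

For the other environments, Lemma 3(i) gives $\mathbb P(a_1<15a_2/\ell,\ a_2\le r)\le Cr^2/\ell$. By Theorem 1(i) and the calculation in (10), they contribute $O(\ln^{7/4}N)$.

For the lower bound, fix $\eta\in(0,1)$ and any policy with $\bar L_N<\infty$. On each of the at most $K2^D$ sets where $(h,J)$ is constant, $\Phi_i$ is linear, and its determinant has absolute value $\eta^{|J|}\ge\eta^D$. Hence
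$$\int_{i\text{ regular}}L_N(\Phi_i\mu)\,d\mu\le K2^D\eta^{-D}\bar L_N.\tag{12}$$

For regular $i$, Lemma 3(iii) shows that $\mu$ and $\Phi_i\mu$ produce the same advice. Put
$$b=\frac{(1+\eta)^2\Gamma_i^2}{2\sigma^2},\qquad\zeta=\frac{\eta}{K(1+K2^D\eta^{-D})}.$$
Lemma 2 and the inequality $x+Me^{-bx}\ge b^{-1}\ln^+(bM)$, valid for $x\ge0$, give
$$\mathbb E_\mu T_i+\zeta\big(L_N(\mu)+L_N(\Phi_i\mu)\big)\ge\frac1b\ln^+\frac{b\zeta N}{12K}.$$
Integrate over the environments where $i$ is regular, and sum over $i$. Equations (3), (11) and (12) yield
$$\Big(\frac1{1-\eta}+\eta\Big)\bar L_N\ge\frac{\sigma^2c_{K,D}}{(1+\eta)^2}\ln^2N-O_\eta(\ln N),$$
uniformly over policies. Let $N\to\infty$ and then $\eta\to0$. ■

### C. Other advice

Could some other message of the same length be more useful than the size? We answer this for the worst case over Example 1. Without advice, Theorem 2(ii) forces a coefficient of at least $2\sigma^2\kappa/\varepsilon^2$ at $U=\emptyset$ for a policy consistent on all environments.

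The comparison resembles a fact from coding theory, where counting ones is an optimal way to detect errors that all go in one direction [16], [17]. Here the undetected errors of concern are omissions from the front. The proof uses a return-time count in the spirit of Kac [18].

*Theorem 4:* Consider Example 1 with Gaussian rewards, $2\le q<\kappa$ and $\varepsilon\le s/\sqrt q$.

(i) PCV given $m\bmod q$ satisfies
$$\max_U\limsup_{N\to\infty}\frac{L_N(\mu^U)}{\ln N}\le\frac{2\sigma^2\kappa}{q\,\varepsilon^2}.$$

(ii) Let $f$ be any function of $U$ with at most $q$ values. Every policy that receives $f(U)$ and is consistent on the family satisfies
$$\max_U\liminf_{N\to\infty}\frac{L_N(\mu^U)}{\ln N}\ge\Big(1-\sqrt{q/\kappa}\Big)^2\frac{2\sigma^2\kappa}{q\,(\varepsilon+\delta)^2}.$$

The ratio of the two bounds tends to one as $q/\kappa$ and $\delta/\varepsilon$ tend to zero.

*Proof:* (i) Every shadow has a margin of absolute value at most $\varepsilon$, so $a_2\le\varepsilon$. Every suboptimal arm has $G_i=\sqrt q\,\varepsilon$. Theorem 1(ii) applies.

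(ii) For each $U$, normalise the expected counts of the shadows $j\notin U$ as
$$\frac{(\varepsilon+\delta)^2\,\mathbb E_{\mu^U}T_j}{2\sigma^2\ln N}.$$
Let $z$ be the maximum over $U$ of the lower limit of their sum. We may assume that $z$ is finite. For each $U$, choose a subsequence attaining that lower limit along which the normalised counts converge, with limits $x_j^U$. Then $\sum_{j\notin U}x_j^U\le z$. By (7),
$$U\subsetneq U',\quad f(U)=f(U')\quad\Longrightarrow\quad\sum_{j\in U'\setminus U}x_j^U\ge1.\tag{13}$$

Order the shadows uniformly at random as $j_1,j_2,\dots$. Let $n=\lfloor\sqrt{q\kappa}\rfloor$, and put $U_v=\{j_1,\dots,j_v\}$ for $0\le v\le n$. For $v\ge1$, let $R_v$ contain the index of the last occurrence of each value in $f(U_0),\dots,f(U_{v-1})$.

At least $n+1-q$ indices $u$ have a next occurrence $u'\le n$ of the same value. Such an index belongs to $R_v$ for all $u<v\le u'$. Summing (13) over these pairs gives
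$$\sum_{v=1}^n\sum_{u\in R_v}x_{j_v}^{U_u}\ge n+1-q.$$

The set $R_v$ has at most $q$ elements and is determined by $j_1,\dots,j_{v-1}$. Given these, $j_v$ is uniform on more than $\kappa-n$ shadows. The expectation of the left side is therefore at most $nqz/(\kappa-n)$. It follows that
$$z\ge\frac\kappa q\Big(1-\frac n\kappa\Big)\Big(1-\frac q{n+1}\Big)\ge\frac\kappa q\Big(1-\sqrt{q/\kappa}\Big)^2.$$
Equation (3) transfers this bound to $L_N$. ■

## V. Conclusions

For Gaussian rewards and means without ties, we have determined how far the input $|I^*|$ of iPUCB can be exploited. On a fixed environment, the optimal regret of a consistent policy is governed by the distance to dominating an optimal arm. On a uniformly random environment, the parity of the size alone reduces the scaled KL regret from $\Omega(\sqrt N)$ to $O(\ln^2N)$. This separation also holds for independent Bernoulli objectives.

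The results assume correct advice, and Theorem 2(ii) shows that the gain on a fixed environment cannot survive an uncertainty of one in the size. The threshold $N_0$ in our analysis is very large, so PCV establishes what is attainable asymptotically, and we make no claim about its performance at practical budgets. The exact constants for parity advice and for correlated objectives remain open.

## References

[1] M. M. Drugan, A. Nowé, and B. Manderick, "Pareto upper confidence bounds algorithms: an empirical study," in *Proc. IEEE ADPRL*, 2014.

[2] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: a study," in *Proc. IJCNN*, 2013.

[3] M. Xu and D. Klabjan, "Pareto regret analyses in multi-objective multi-armed bandit," in *Proc. ICML*, 2023.

[4] C. Guan and M. Xu, "Are stochastic multi-objective bandits harder than single-objective bandits?" arXiv:2604.07096, 2026.

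[5] M. Xu, "Balanced sampling in stochastic multi-objective bandits," arXiv:2610.35551, 2026.

[6] M. Q. Elahi, M. Kocaoglu, and M. Ghasemi, "Information-theoretic analysis of multi-objective bandits: Pareto violations & gap-based regret," arXiv:2611.29808, 2026.

[7] C. Kone, E. Kaufmann, and L. Richert, "Adaptive algorithms for relaxed Pareto set identification," in *Proc. NeurIPS*, 2023.

[8] E. Crépon, A. Garivier, and W. M. Koolen, "Sequential learning of the Pareto front for multi-objective bandits," in *Proc. AISTATS*, 2024.

[9] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[10] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, vol. 35, 1997.

[11] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *The Annals of Statistics*, vol. 15, 1987.

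[12] P. Auer and R. Ortner, "UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem," *Periodica Mathematica Hungarica*, vol. 61, 2010.

[13] Z. Karnin, "Verification based solution for structured MAB problems," in *Proc. NIPS*, 2016.

[14] T. Jin, P. Xu, X. Xiao, and Q. Gu, "Double explore-then-commit: asymptotic optimality and beyond," in *Proc. COLT*, 2021.

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[16] J. M. Berger, "A note on error detection codes for asymmetric channels," *Information and Control*, vol. 4, 1961.

[17] J. M. Borden, "Optimal asymmetric error detecting codes," *Information and Control*, vol. 53, 1982.

[18] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bulletin of the American Mathematical Society*, vol. 53, 1947.
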